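# Imperfect recall games that are easy to solve and hard to simplify

Claude

*Autonomous unpublished manuscript*

## Abstract

A player has imperfect recall when she may forget what she saw or did earlier. Gimbert, Paul and Srivathsan showed that every one-player game without absent-mindedness can be rewritten as a game with A-loss recall, a class solvable in polynomial time. They also showed that a game with $N$ leaves may then need $2^{\Omega(\sqrt N)}$ leaves, in line with the NP-hardness of the general problem.

We prove that the blow-up occurs without any hardness, and under a much more liberal notion of rewriting. We allow any one-player A-loss recall tree that is chosen independently of the payoffs and whose payoffs are linear in the original ones. Its value must never exceed the true value, and on nonnegative payoffs it may fall short by a factor $r$.

First, for every $0<\varepsilon\le1$ we give signalling games, solvable in polynomial time for all payoffs, where $N$ leaves suffice for the factor $2$ but $2^{\Omega(N)}$ are needed for the factor $2-\varepsilon$. Second, for $1\le r\le\sqrt N$ we show that the logarithm of the worst-case size is $N/r^2$, up to factors polylogarithmic in $2r$. Third, we give a polynomial-time solvable family for which every exact, payoff-independent linear programming formulation has $2^{\Omega(\sqrt N)}$ inequalities. All the lower bounds are unconditional.

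## 1 Introduction

Imperfect recall is the standard way to model a team whose members cannot share their observations. It also arises when a large game is compressed by discarding part of its history. Its drawback is computational. Zero-sum games with perfect recall are solvable in polynomial time [17, 20], while imperfect recall is NP-hard already for one player [17].

Between the two lies *A-loss recall* [16], where every loss of information goes back to the player forgetting one of her own actions. One-player games of this kind are solvable in polynomial time, which has made them a useful building block for algorithms [6].

Gimbert, Paul and Srivathsan [10] proved that this class is universal. Every game structure without absent-mindedness has an *A-loss recall span*: a new structure to which all its games can be moved by a linear change of payoffs. They obtain polynomial-time solvable classes from small spans. They also give structures with $N$ leaves whose spans need $2^{\Omega(\sqrt N)}$ leaves, and explain the blow-up by NP-hardness.

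This leaves several ways in which the method might be improved. Structures that are easy to solve might always have small spans. A new structure with unrelated information sets might be much smaller than any span. Or the blow-up might disappear once an approximate value is accepted.

*Contributions.* We study these possibilities together, for one-player structures without absent-mindedness. An *$r$-simplification* (Definition 1) is any one-player A-loss recall structure together with a linear map on payoffs. It must never overestimate the value, and may lose at most a factor $r$ on nonnegative payoffs. Spans are $1$-simplifications.

1. For every $0<\varepsilon\le1$ we give explicit structures, with two moves per play, on which every game is solvable in polynomial time. They have $2$-simplifications of size $N$, but their $(2-\varepsilon)$-simplifications have size $2^{\Omega(N)}$. A repeated version is still solvable in polynomial time, and its polynomial-size simplifications lose a factor $N^{\Omega(1/\log\log N)}$ (Theorem 7, Corollary 9).

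2. We determine the worst-case size $s(N,r)$ of an $r$-simplification, up to polylogarithmic factors in the exponent. For large $N$ and $1\le r\le\sqrt N$,
$$\Omega\Big(\frac{N}{r^2\log^4(2r)}\Big)\le\log s(N,r)\le O\Big(\frac{N\log(2r)}{r^2}\Big).$$
Consequently the worst-case size of a minimal span is $2^{\Theta(N)}$, and the best factor guaranteed at polynomial size is $\sqrt N$ up to logarithms (Theorem 10, Corollary 12).

3. We give structures on which every game is solvable in polynomial time, but whose exact linear formulations need $2^{\Omega(\sqrt N)}$ inequalities (Theorem 13). This bound also applies to payoff-independent linear programs built from tree decompositions [21] or belief DAGs [5].

As in [10], the new structure is fixed before the payoffs are known, and the payoffs are translated linearly. Some such restriction is necessary, since otherwise a single leaf carrying the value would do.

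The first two results are proved through $(\max,+)$ formulas. Lower bounds for $(\max,+)$ circuits go back to Jerrum and Snir [14]. Jukna and Seiwert [15] treat approximation, including for hypergraph matchings. Their coefficients are integers, which forces the circuit to produce only feasible $0/1$ vectors. Hertrich and Stargalla [12] allow real coefficients and bound the exact computation of bipartite matching. We need real coefficients and approximation together, for problems that fit into a small game tree. The loss caused by one particular transformation, restoring perfect recall, is characterized by Berker et al. [4] through conflicts between leaves. We use the same notion of conflict.

*Organization of the document.* Section 2 describes the signalling game, and Section 3 fixes the definitions. Section 4 develops the lower bound method. Sections 5, 6 and 7 contain the three results, and Section 8 gives a consequence for two players. The longer proofs are in the appendix.

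## 2 An example

Fix a graph $G$. A die selects a vertex $v$. Alice sees $v$ and announces an edge $e$ incident to it. Bob hears $e$, does not see the die, and names an endpoint $b$ of $e$. They share a payoff, which can be any function of $(v,e,b)$.

We call this structure $\mathcal S_G$. If $G$ is $d$-regular with $n$ vertices, it has $2dn$ leaves. It is a sparse relative of the third matching-unmatching pennies game of [10], in which Bob also sees only Alice's move.

For a concrete game, mark some pairs $(v,e)$. The team wins if the pair played is marked and Bob names $v$. Let $G$ be the triangle on $\{1,2,3\}$.

- With the marks $(1,12),(2,12),(3,23)$, the team wins with probability $2/3$. On hearing $12$, Bob can be right for only one endpoint.
- With the marks $(1,12),(2,23),(3,13)$, no vertex or edge is used twice, and the team always wins.

There is a crude way to simplify the game: replace Bob by a fair coin. The result has perfect recall and keeps at least half of the value. We will see that on expanders of large degree, no simplification of subexponential size does noticeably better. The payoffs that defeat it are of the second kind above, where the optimal strategy is obvious.

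## 3 Background and notations

A one-player *game structure* $\mathcal T$ is a finite tree with chance nodes, player nodes and a set $L$ of leaves. Its *size* is $|L|$. The player nodes are partitioned into information sets. All nodes of an information set $I$ offer the same actions $\operatorname{Act}(I)$, and different information sets have disjoint actions.

**Histories and recalls.** The *history* of a node is the sequence of player actions leading to it. We always assume that the player is not absent-minded, meaning that no path meets an information set twice.

She has *perfect recall* if the nodes of each information set share one history. She has *A-loss recall* (ALR) if any two different histories in one information set have the form $sas_1$ and $sbs_2$, where $a\neq b$ are actions of one information set.

**Values.** A *game* adds chance probabilities and payoffs to $\mathcal T$. The *weight* $u_\ell$ of a leaf is its payoff times the product of the chance probabilities on its path.

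A pure strategy $\sigma$ picks one action in each information set. It *reaches* a leaf if it picks every action in that leaf's history. Let $\chi_\sigma\in\{0,1\}^L$ indicate the leaves reached. Without absent-mindedness, pure strategies are optimal among behavioural ones [17], so the value of the game is
$$\operatorname{val}_{\mathcal T}(u)=\max_\sigma\langle\chi_\sigma,u\rangle .$$
A family of structures is *tractable* if this value can be computed in polynomial time for all its members and all rational $u$.

Two leaves *conflict* if their histories contain different actions of one information set. A set $M$ of leaves with no conflict is *compatible*, and then $\operatorname{val}_{\mathcal T}(\mathbf 1_M)=|M|$. A set $R$ of pairwise conflicting leaves is a *clique*, and then $\operatorname{val}_{\mathcal T}(\mathbf 1_R)\le1$.

**Definition 1 (Simplification).** Let $r\ge1$. An *$r$-simplification* of $\mathcal T$ is a one-player ALR structure $\mathcal T'$, with leaves $L'$, and a linear map $A:\mathbb R^L\to\mathbb R^{L'}$ such that

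- (S1) $\operatorname{val}_{\mathcal T'}(Au)\le\operatorname{val}_{\mathcal T}(u)$ for all $u\in\mathbb R^L$;
- (S2) $\operatorname{val}_{\mathcal T'}(Au)\ge\operatorname{val}_{\mathcal T}(u)/r$ for all $u\ge0$.

Its *size* is $|L'|$.

The entries of $A$ are arbitrary reals, and the two structures need not share any information sets. Our lower bounds on simplifications also hold if (S1) is required only for $u\ge0$, provided that $A$ has nonnegative entries.

**Spans.** Give each action a variable, and let $\operatorname{mon}(\ell)$ be the product of the variables in the history of $\ell$. Following [10], an ALR structure $\mathcal T'$ is an *ALR-span* of $\mathcal T$ if each $\ell\in L$ satisfies an identity
$$\operatorname{mon}(\ell)=\sum_{\ell'\in L'}c^\ell_{\ell'}\operatorname{mon}(\ell')$$
whenever the variables of every information set sum to $1$.

**Lemma 2.** *Every ALR-span is a $1$-simplification.*

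*Proof.* Put $(Au)_{\ell'}=\sum_\ell c^\ell_{\ell'}u_\ell$. Every behavioural strategy then has the same payoff in both games. ∎

We write $\log$ for the binary logarithm and $\ln$ for the natural one.

## 4 Formulas and flows

A *formula* $F$ over a finite set $X$ is a rooted tree whose inner nodes are labelled $\max$ or $+$. Each terminal node $z$, called an *input*, carries a vector $a_z\in\mathbb R_{\ge0}^X$ and evaluates to $\langle a_z,u\rangle$. The *size* of $F$ is its number of inputs.

We write $F_g$ for the function computed at a node $g$, and $g^-$ for the parent of $g$. Each $F_g$ is monotone and subadditive.

A *selection* is a subtree that contains the root, all children of each of its $+$ nodes, and exactly one child of each of its $\max$ nodes. Then $F(u)$ is the maximum of $\sum_{z\in\pi}\langle a_z,u\rangle$ over all selections $\pi$.

**Lemma 3.** *If $\mathcal T$ has an $r$-simplification of size $S$, then some formula $F$ over $L$ of size $S$ satisfies $\operatorname{val}_{\mathcal T}(u)/r\le F(u)\le\operatorname{val}_{\mathcal T}(u)$ for all $u\ge0$.*

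Setting the weights outside a set $X\subseteq L$ to zero turns $F$ into a formula over $X$.

**Flows.** A *flow* assigns a number $\lambda_g\in[0,1]$ to each node. It equals $1$ at the root, is copied to the children of a $\max$ node, and is divided among the children of a $+$ node. An average of flows is a flow.

If $F(\mathbf 1_R)\le1$, then working down from the root gives a flow with $\lambda_g\ge F_g(\mathbf 1_R)$ at every node. We call it a *flow for $R$*. Put
$$\rho_g(x)=F_g(\mathbf 1_{\{x\}}).$$
A flow for $R$ satisfies $\rho_g(x)\le\lambda_g$ for every $x\in R$.

**Random payoffs.** Fix $0<p<1$, and let $M\subseteq X$ contain each element independently with probability $p$. For each outcome fix a selection $\pi(M)$ attaining $F(\mathbf 1_M)$, and let
$$\alpha_g=\Pr[g\in\pi(M)].$$

These numbers are copied at $+$ nodes and divided at $\max$ nodes. So for any flow $\lambda$, the product $\alpha_g\lambda_g$ is divided among the children at every inner node. It defines a random path from the root to an input, which visits $g$ with probability $\alpha_g\lambda_g$. In particular, for every antichain $C$ in the subtree of $g$,
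$$\sum_{g'\in C}\alpha_{g'}\lambda_{g'}\le\alpha_g\lambda_g. \tag{1}$$

One can read the path as a conversation. A party who knows $M$ speaks at the $\max$ nodes, and a party who knows a clique speaks at the $+$ nodes. A small formula lets the first party reveal little about $M$. She cannot aim that information at the right clique until the second party has given it away. This resembles the lower bound for private information retrieval from one server [7].

To make this precise, call a family of sets indexed by the nodes *growing* if the root's set is empty and every other node's set contains that of its parent.

**Lemma 4.** *Let $F$ have size $S$. Let $\mu$ be a flow, $t>0$ and $0<\eta\le1$. Let $(O_g)$ be a growing family of subsets of $X$ such that $\rho_g(x)\le t\mu_g$ whenever $x\notin O_g$. Then*
$$\mathbb E\,F(\mathbf 1_M)\le(1+\eta)\,p\,\big(W+F(\mathbf 1_X)\big)+\frac t\eta\ln S,$$
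*where*
$$W=\sum_{g\ne\mathrm{root}}\alpha_g\sum_{x\in O_g\setminus O_{g^-}}\rho_g(x).$$

We bound $W$ through expansion. Consider a hypergraph $(V,E)$ with $n$ vertices and nonempty, possibly repeated, edges. Let $E(U)$ be the set of edges contained in $U$. For $0<\delta\le1$ and $\kappa>0$, call the hypergraph *$(\delta,\kappa)$-sparse* if $|E(U)|\le\kappa|U|/2$ whenever $|U|\le\delta n$.

**Lemma 5.** *Let $(V,E)$ be $(\delta,\kappa)$-sparse with maximum degree at most $d$. Let $j\ge1$ be an integer with $2^j\ge d/\kappa$, and put $t=4j/\delta$. Let $\lambda(v)$, for $v\in V$, be flows with average $\mu$. Then there is a growing family $(U_g)$ of subsets of $V$ such that*

*(a) $\lambda_g(v)\le t\mu_g$ whenever $v\notin U_g$;*

*(b) $\sum_{g\ne\mathrm{root}}\alpha_gB_g\le2\kappa n$, where*
$$B_g=\sum_{e\in E(U_g)\setminus E(U_{g^-})}\ \min_{v\in e\setminus U_{g^-}}\lambda_g(v).$$

## 5 Signalling games

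We return to the example, and allow it to be repeated. Let $\mathcal S_G^1=\mathcal S_G$. Obtain $\mathcal S_G^h$ by attaching a copy of $\mathcal S_G^{h-1}$ to each leaf of $\mathcal S_G$, where every copy has its own information sets. A leaf of $\mathcal S_G^h$ is an $h$-tuple of leaves of $\mathcal S_G$.

Our algorithms rest on the following reduction to matching.

**Lemma 6.** *Let $G=(V,E)$ be a graph without isolated vertices, with a rational number $f_e(Z)$ for every edge $e$ and every $Z\subseteq e$. In polynomial time one can choose an incident edge $e(v)$ for each vertex $v$ so as to maximize $\sum_e f_e(\{v\in e:e(v)=e\})$.*

*Proof.* After subtracting constants, assume $f_e(\emptyset)=0$. For each edge $e$ add a new vertex $e^*$, and join it to each $v\in e$ with weight $f_e(\{v\})$. Give $e$ itself the weight $f_e(e)$. The possible choices correspond to the matchings that cover $V$, with the same total weight. A heaviest such matching can be found in polynomial time [8]. ∎

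Call a simple $d$-regular graph an *expander* if its second largest adjacency eigenvalue is at most $2\sqrt d$. Explicit infinite families exist whenever $d-1$ is a prime congruent to $1$ modulo $4$ [18]. In an expander with $n$ vertices, every set $U$ satisfies $2|E(U)|\le d|U|^2/n+2\sqrt d\,|U|$ [1]. Hence an expander is $(1/\sqrt d,\,3\sqrt d)$-sparse.

**Theorem 7.** *Let $0<\varepsilon\le1$ and $d\ge(112/\varepsilon)^2$. There is $c=c(\varepsilon,d)>0$ such that the following holds for every $d$-regular expander $G$ with $n$ vertices and every $h\ge1$. The structure $\mathcal S_G^h$ has $N=(2dn)^h$ leaves, and*

1. *every game on it is solvable in time polynomial in $N$ and the length of the weights;*
2. *it has a $2^h$-simplification of size $N$ with perfect recall;*
3. *every $(2-\varepsilon)^h$-simplification has size greater than $2^{cn}/(2dn)^{h-1}$.*

For the third item, let $X$ be the set of leaves $(v,e,v)$ of $\mathcal S_G$, at which Bob is right. We write them as $(v,e)$. Two of them conflict exactly when they share the vertex or the edge. Let $\mathcal R$ consist of the cliques
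$$R_v=\{(v,e):e\ni v\}\qquad\text{and}\qquad R_e=\{(v,e):v\in e\}.$$

**Lemma 8.** *Under the assumptions of Theorem 7, there is $c=c(\varepsilon,d)>0$ with the following property. Let $F$ be a formula over $X^h$ of size at most $2^{cn}/(2dn)^{h-1}$, such that $F(\mathbf 1_{R_1\times\dots\times R_h})\le1$ for all $R_1,\dots,R_h\in\mathcal R$. Then some product $M$ of $h$ compatible subsets of $X$ satisfies $(2-\varepsilon)^hF(\mathbf 1_M)<|M|$.*

The factor $2$ arises as follows. Each edge carries two elements of $X$, and in Lemma 4 we add $(v,e)$ to $O_g$ when $v$ enters $U_g$. The first of the two is paid for by the flow for $R_e$. The second is added only when $e$ lies inside $U_g$, so by Lemma 5 such elements cost little in total. Thus $W$ is about $|X|/2$ at most.

*Proof of Theorem 7.* (1) For $h=1$, fix Alice's choices. Bob then optimizes each edge separately, so Lemma 6 applies with
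$$f_e(Z)=\max_{b\in e}\sum_{v\in Z}u_{(v,e,b)}.$$
For $h>1$, the copies of $\mathcal S_G$ share no information sets. We solve them from the bottom up, replacing each by its value. There are at most $N$ copies.

(2) Turn Bob's nodes into chance nodes and let $Au=2^{-h}u$. All remaining information sets are singletons. A strategy of Alice now earns what it earns in the original game when Bob plays uniformly, which gives (S1). It also reaches every leaf that it reached together with any pure strategy of Bob, which gives (S2).

(3) Two distinct tuples in $X^h$ conflict exactly when their first differing coordinates conflict. So products of cliques are cliques, and products of compatible sets are compatible.

Suppose a $(2-\varepsilon)^h$-simplification has size at most the stated bound. By Lemma 3 it gives a formula over $X^h$ to which Lemma 8 applies. The resulting set $M$ is compatible, so Lemma 3 also gives $(2-\varepsilon)^hF(\mathbf 1_M)\ge|M|$. This is a contradiction. ∎

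**Corollary 9.**

*(a) For every $0<\varepsilon\le1$ there is an explicit infinite tractable family whose $(2-\varepsilon)$-simplifications, and in particular whose ALR-spans, have size $2^{\Omega(N)}$.*

*(b) There are $c'>0$ and an explicit infinite tractable family whose $N^{c'/\log\log N}$-simplifications have size $N^{\omega(1)}$.*

*Proof.* For (a), fix $d$ and take $h=1$. For (b), take $\varepsilon=1/2$, fix $d$, and let $h=\lfloor\sqrt n\rfloor$. Then $\log N=\Theta(\sqrt n\log n)$. Hence $h=\Theta(\log N/\log\log N)$ and $2^{cn}/N=N^{\omega(1)}$. ∎

## 6 Size versus accuracy

We now drop tractability and ask for the worst case. Let $s(N,r)$ be the least $S$ such that every one-player structure without absent-mindedness and with at most $N$ leaves has an $r$-simplification of size at most $S$.

**Theorem 10.** *There are constants $c_1,c_2>0$ such that for all sufficiently large $N$ and all $1\le r\le\sqrt N$,*
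$$\frac{c_1N}{r^2\log^4(2r)}\le\log s(N,r)\le\frac{c_2N\log(2r)}{r^2}.$$
*The upper bound is attained by simplifications with a single player node. The lower bound holds for structures with one chance node and two actions per information set.*

So, in the worst case and up to logarithms in the exponent, A-loss recall does no better than a plain list of strategies.

The upper bound uses a familiar greedy covering idea. Closely related bounds are due to Feige and Jozeph [9] (see also [3]) and to Barvinok [2]. Our contribution is the lower bound, which uses the following set system.

**Lemma 11.** *Let $k\ge6$, $d=2^k$, $n_0\ge1$ and $|X|=dn_0$. There are $k$ partitions of $X$ into blocks of size $d$ such that the following hypergraph is $(1/16,\,32/k)$-sparse. Its vertices are the $kn_0$ blocks, and each $x\in X$ is an edge consisting of the $k$ blocks that contain it.*

*Proof sketch of the lower bound.* Take $d$ proportional to $r$. In the game, chance picks $x\in X$, and each block containing $x$ must then name $x$, one bit at a time. This costs only $k^2+1$ leaves per element, and it makes every block a clique.

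Up to powers of $k$, a random compatible set has $N/r$ elements. Lemmas 4 and 5 show that collecting a $1/r$ fraction of it requires $N/r^2$ bits of information, again up to powers of $k$. The full proof is in Appendix C. ∎

**Corollary 12.** *Among one-player structures without absent-mindedness and with at most $N$ leaves:*

*(a) the worst-case size of a minimal ALR-span is $2^{\Theta(N)}$;*

*(b) polynomial size always suffices for the factor $\sqrt N$, and does not always suffice for a factor $o(\sqrt N/\log^{5/2}N)$.*

*Proof.* The general span constructed in [10] has $\prod_I|\operatorname{Act}(I)|$ leaves. This is at most $2^{N-1}$, because $\sum_I(|\operatorname{Act}(I)|-1)\le N-1$. Everything else follows from Theorem 10 and Lemma 2. ∎

## 7 Linear programs

One might hope to capture every tractable structure by replacing A-loss recall with a richer target. A *linear formulation* of $\mathcal T$ is a polyhedron $Q$ and a linear map $A$ such that
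$$\operatorname{val}_{\mathcal T}(u)=\max_{y\in Q}\langle y,Au\rangle\qquad\text{for all }u\in\mathbb R^L.$$
Its size is the number of inequalities describing $Q$. A small change to the signalling game defeats this target too.

The structure $\mathcal K_n$ is built on the complete graph with $n$ vertices. For each incident pair $(v,e)$ it has an information set $J_{v,e}$ with actions $0$ and $1$. Chance picks either a vertex or an edge.

- After a vertex $v$, the player sees $v$, picks an edge $e\ni v$, and moves at $J_{v,e}$. The leaf is $(v,e,b)$.
- After an edge $e=\{v,w\}$ with $v<w$, she moves at $J_{v,e}$ and then at $J_{w,e}$. The leaf is $(e,b_v,b_w)$.

There are $N=4n(n-1)$ leaves.

**Theorem 13.** *The family $(\mathcal K_n)$ is tractable. For even $n$, every linear formulation of $\mathcal K_n$ has size $2^{\Omega(\sqrt N)}$.*

*Proof.* Once an edge has been picked at every vertex, the pairs $J_{v,e},J_{w,e}$ can be optimized separately for each edge $e=\{v,w\}$. So Lemma 6 applies with
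$$f_e(Z)=\max_{b_v,b_w\in\{0,1\}}\Big(u_{(e,b_v,b_w)}+\sum_{z\in Z}u_{(z,e,b_z)}\Big).$$

For the lower bound, let $P$ be the convex hull of the vectors $\chi_\sigma$. In a linear formulation, the polyhedra $A^{\top}Q$ and $P$ have the same support function, so they are equal.

Consider the face of $P$ on which all coordinates $(v,e,0)$, $(e,0,1)$ and $(e,1,0)$ vanish. If a strategy in this face picks $e$ at some vertex, then it reaches $(e,1,1)$. So the edges $e$ for which it reaches $(e,1,1)$ cover all vertices. There are at least $n/2$ of them, with equality exactly when they form a perfect matching.

Equality therefore defines a smaller face. Every perfect matching occurs in it: pick the matching edges, and play $1$ exactly at their information sets. Projecting this face to the coordinates $(e,1,1)$ gives the perfect matching polytope.

Passing to a face adds only equations to $Q$. Rothvoss [19] proved that every polyhedron with a linear projection onto the perfect matching polytope of the complete graph on $n$ vertices, $n$ even, needs $2^{\Omega(n)}$ inequalities. ∎

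## 8 Two-player games

In [10], zero-sum games are solved in polynomial time when Max has perfect recall and Min's structure has constant *shuffle depth*, a condition that gives a polynomial-size span. Our examples give polynomial-time classes where no such span exists.

**Corollary 14.** *Consider two-player zero-sum games in which Max has perfect recall, and Min has the information sets and leaf histories of a given structure $\mathcal S_G^h$ or $\mathcal K_n$. Their maxmin value over behavioural strategies can be computed in polynomial time.*

*Proof.* We follow Koller and Megiddo [17]. The realization plans of Max form a polytope of polynomial size [17, 20]. The maxmin value is the optimum of a linear program over this polytope, with one constraint for each pure strategy of Min.

Given a plan of Max, finding a most violated constraint is a one-player game on Min's structure. It is solved by the algorithm of Theorem 7(1), which does not use expansion, or by that of Theorem 13. The ellipsoid method [11] completes the proof. ∎

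## 9 Conclusion

The cost of rewriting a game with A-loss recall is not explained by the cost of solving it. Signalling games solvable by matching already need size $2^{\Omega(N)}$, even with new information sets, real coefficients and a loss of almost half the value. For general structures, accepting a factor $r$ divides the exponent by about $r^2$ and no more.

Several questions remain. We do not know the exact power of $\log r$ in Theorem 10. We do not know whether a tractable family can force a factor $N^{\Omega(1)}$ at polynomial size. Our lower bounds also do not cover target games with an opponent, or maps with negative entries that satisfy (S1) only on nonnegative payoffs.

## References

[1] N. Alon and F. R. K. Chung. Explicit construction of linear sized tolerant networks. *Discrete Mathematics* 72, 1988.

[2] A. Barvinok. Thrifty approximations of convex bodies by polytopes. *International Mathematics Research Notices*, 2014.

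[3] A. Bazzi, S. Fiorini, S. Pokutta and O. Svensson. No small linear program approximates vertex cover within a factor $2-\varepsilon$. *FOCS*, 2015.

[4] R. E. Berker, I. Anagnostides, E. Tewolde, B. H. Zhang, T. Sandholm and V. Conitzer. What you earn from what you learn: characterization and complexity of the value of information. arXiv:2610.19488, 2026.

[5] L. Carminati, B. H. Zhang, F. Cacciamani, J. Li, G. Farina, N. Gatti and T. Sandholm. Efficient representations for team and imperfect-recall equilibrium computation. arXiv:2605.01841, 2026.

[6] J. Čermák, B. Bošanský, K. Horák, V. Lisý and M. Pěchouček. Approximating maxmin strategies in imperfect recall games using A-loss recall property. *International Journal of Approximate Reasoning* 93, 2018.

[7] B. Chor, O. Goldreich, E. Kushilevitz and M. Sudan. Private information retrieval. *Journal of the ACM* 45, 1998.

[8] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards* 69B, 1965.

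[9] U. Feige and S. Jozeph. Demand queries with preprocessing. *ICALP*, 2014.

[10] H. Gimbert, S. Paul and B. Srivathsan. Simplifying imperfect recall games. *AAMAS*, 2025. arXiv:2502.13933.

[11] M. Grötschel, L. Lovász and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica* 1, 1981.

[12] C. Hertrich and M. Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540, 2026.

[13] E. Hrushovski. A new strongly minimal set. *Annals of Pure and Applied Logic* 62, 1993.

[14] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM* 29, 1982.

[15] S. Jukna and H. Seiwert. Approximation limitations of pure dynamic programming. *SIAM Journal on Computing* 49, 2020.

[16] M. Kaneko and J. J. Kline. Behavior strategies, mixed strategies and perfect recall. *International Journal of Game Theory* 24, 1995.

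[17] D. Koller and N. Megiddo. The complexity of two-person zero-sum games in extensive form. *Games and Economic Behavior* 4, 1992.

[18] A. Lubotzky, R. Phillips and P. Sarnak. Ramanujan graphs. *Combinatorica* 8, 1988.

[19] T. Rothvoss. The matching polytope has exponential extension complexity. *Journal of the ACM* 64, 2017.

[20] B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior* 14, 1996.

[21] B. H. Zhang and T. Sandholm. Team correlated equilibria in zero-sum extensive-form games via tree decompositions. *AAAI*, 2022.

# Appendix

## A Formulas and flows

### Proof of Lemma 3

Let $(\mathcal T',A)$ be the simplification. We first build a formula whose input vectors may have negative entries. This step is the usual backward induction for A-loss recall.

For each history $s$ of $\mathcal T'$ create a $+$ node $[s]$. Its children are

- an input for each leaf with history $s$, carrying the corresponding row of $A$;
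- a $\max$ node $[s,I]$ for each information set $I$ that contains a node with history $s$.

The children of $[s,I]$ are the nodes $[sa]$ with $a\in\operatorname{Act}(I)$. This is a tree with $S$ inputs, rooted at the empty history.

Every pure strategy defines a selection whose inputs are the leaves it reaches. Conversely, no selection contains both $[s,I]$ and $[s',I]$ with $s\ne s'$, because by A-loss recall the paths to them separate at a $\max$ node. So every selection comes from a pure strategy, and the tree computes $\operatorname{val}_{\mathcal T'}(Au)$. If $A$ has nonnegative entries, we are done.

Otherwise we remove the negative entries one coordinate at a time. Fix $x\in L$. Let $\nu_g$ be the least value of $\sum_za_z(x)$ over all selections of the subformula at $g$. Then $\nu_g$ is the minimum of the children's values at a $\max$ node, and their sum at a $+$ node. Applying (S1) to $u=-\mathbf 1_{\{x\}}$ gives $\nu_{\mathrm{root}}\ge0$.

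Define numbers $b_g\ge0$ from the root down, starting with $b_{\mathrm{root}}=\nu_{\mathrm{root}}$.

- At a $\max$ node $g$, give each child $g'$ the number $b_g+\nu_{g'}-\nu_g$.
- At a $+$ node $g$, give $b_g$ to one child and $0$ to the others.

Replace $a_z(x)$ by $b_z$ at every input $z$. By induction from the inputs, this changes the total of every selection at $g$ by exactly $b_g-\nu_g$. At the root the change is $0$, so the function computed is the same. ∎

### Proof of Lemma 4

Let $q_g(x)=\Pr[x\in M\mid g\in\pi(M)]$, with $q_g(x)=p$ if $\alpha_g=0$. Put
$$K_g(x)=\alpha_g\operatorname{KL}(q_g(x)\,\|\,p),$$
where $\operatorname{KL}$ is the relative entropy of two Bernoulli distributions, in nats. This quantity is $0$ at the root and is copied to the children of a $+$ node.

At a $\max$ node let $\Delta_g(x)=\sum_{g'}K_{g'}(x)-K_g(x)$, where $g'$ ranges over the children. By convexity of relative entropy, $\Delta_g(x)\ge0$. At all other nodes let $\Delta_g(x)=0$.

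*Step 1: the total information is at most $\ln S$.* Since $\mu$ is a flow, the sum of $\mu_{g'}K_{g'}(x)$ over the children of any inner node $g$ equals $\mu_gK_g(x)+\mu_g\Delta_g(x)$. Telescoping gives
$$\sum_g\mu_g\Delta_g(x)=\sum_{z\text{ input}}\mu_zK_z(x).$$

Conditioned on an event of probability $\alpha_z>0$, the law of $M$ has relative entropy $\ln(1/\alpha_z)$ from its original law. The original law is a product, so this is at least the sum of the relative entropies of the marginals. Hence $\sum_xK_z(x)\le\alpha_z\ln(1/\alpha_z)$.

The numbers $\alpha_z\mu_z$ form a probability distribution on the $S$ inputs, and $\mu_z\le1$. Therefore
$$\sum_x\sum_g\mu_g\Delta_g(x)\le\sum_z\alpha_z\mu_z\ln\frac1{\alpha_z\mu_z}\le\ln S. \tag{2}$$

*Step 2: cutting the formula.* Let $C_x$ consist of the nodes $g$ with $x\in O_g\setminus O_{g^-}$ and the inputs $z$ with $x\notin O_z$. It meets every path from the root to an input exactly once.

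If $g$ is selected, the selected inputs in its subtree put total weight at most $\rho_g(x)$ on $x$. So
$$\mathbb E\,F(\mathbf 1_M)\le\sum_x\sum_{g\in C_x}\alpha_g\,q_g(x)\,\rho_g(x). \tag{3}$$
Separating the two kinds of nodes in $C_x$ also gives
$$\sum_x\sum_{g\in C_x}\alpha_g\rho_g(x)\le W+\mathbb E\sum_{z\in\pi(M)}\langle a_z,\mathbf 1_X\rangle\le W+F(\mathbf 1_X). \tag{4}$$

*Step 3: the information at the cut.* The numbers $\rho_g(x)$ are divided at $+$ nodes, and do not increase from a $\max$ node to its children. So the sum of $\rho_{g'}(x)K_{g'}(x)$ over the children of $g$ is at most $\rho_g(x)\big(K_g(x)+\Delta_g(x)\big)$.

At every node strictly above $C_x$ we have $x\notin O_g$, and hence $\rho_g(x)\le t\mu_g$. Telescoping down to $C_x$ and using (2),
$$\sum_x\sum_{g\in C_x}\rho_g(x)K_g(x)\le t\sum_x\sum_g\mu_g\Delta_g(x)\le t\ln S. \tag{5}$$

*Step 4: combining the bounds.* For every $q\in[0,1]$, the variational inequality for relative entropy gives
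$$\eta q\le\operatorname{KL}(q\|p)+\ln\big(1-p+p\exp\eta\big)\le\operatorname{KL}(q\|p)+p\,\eta(1+\eta).$$
Thus $\alpha_gq_g(x)\le(1+\eta)p\,\alpha_g+K_g(x)/\eta$. Substitute this into (3), and apply (4) and (5). ∎

### Proof of Lemma 5

Call $v$ *heavy* at $g$ if $\lambda_g(v)>t\mu_g$. Let $H_g$ be the set of vertices that are heavy at $g$ or at an ancestor of $g$. Since $t>1$, this set is empty at the root. Say that $g$ *overflows* if $|H_g|>\delta n/2$.

*Step 1: overflow is rare.* Consider the random path that visits $g$ with probability $\alpha_g\mu_g$, and condition on its visiting a node $g$.

Fix $v$, and let $C$ be the set of topmost nodes in the subtree of $g$ at which $v$ is heavy. By (1),
$$\sum_{g'\in C}\alpha_{g'}\mu_{g'}\le\frac1t\sum_{g'\in C}\alpha_{g'}\lambda_{g'}(v)\le\frac{\alpha_g\lambda_g(v)}t .$$
Sum over $v$ and divide by $\alpha_g\mu_g$. The expected number of vertices that are heavy at $g$ or later on the path is then at most $n/t$. By Markov's inequality, this number exceeds $2n/t$ with probability at most $1/2$.

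Apply this at the first node of the path with $|H_g|>2in/t$. Its parent has $|H_{g^-}|\le2in/t$. So the size goes on to exceed $2(i+1)n/t$ with conditional probability at most $1/2$. Since $2jn/t=\delta n/2$, the path meets an overflowing node with probability at most $2^{-j}$.

*Step 2: the sets $U_g$.* We use a closure in the style of Hrushovski [13]. Let
$$\varphi(U)=\kappa|U|-|E(U)|.$$
By sparsity, $\varphi(U)\ge\kappa|U|/2$ whenever $|U|\le\delta n$. So $U_{\mathrm{root}}=\emptyset$ minimizes $\varphi$ among all such sets.

For any other node $g$, put $U_g=V$ if $g$ overflows. Otherwise let $U_g$ minimize $\varphi$ among the sets of size at most $\delta n$ that contain $U_{g^-}\cup H_g$.

We check by induction that such sets exist and that $\varphi(U_g)\le\kappa|H_g|$, which implies $|U_g|\le2|H_g|$. The set $U_{g^-}\cup H_g$ arises from $U_{g^-}$ by adding at most $|H_g\setminus H_{g^-}|$ vertices. So its size is at most $2|H_g|\le\delta n$. Adding a vertex raises $\varphi$ by at most $\kappa$, so its $\varphi$-value is at most $\kappa|H_g|$.

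The family is growing, and (a) holds because $H_g\subseteq U_g$.

*Step 3: nodes that do not overflow.* Let $g$ be such a node other than the root, and let $Y\subseteq U_g\setminus U_{g^-}$. The set $U_{g^-}\cup Y$ was a candidate in the minimization at $g^-$. Hence $\varphi(U_{g^-}\cup Y)\ge\varphi(U_{g^-})$, that is,
$$|E(U_{g^-}\cup Y)\setminus E(U_{g^-})|\le\kappa|Y|.$$
Take $Y=\{v\in U_g\setminus U_{g^-}:\lambda_g(v)>\theta\}$ and integrate over $\theta\ge0$. This gives
$$B_g\le\kappa\sum_{v\in U_g\setminus U_{g^-}}\lambda_g(v).$$
The nodes at which a given vertex enters $U_g$ form an antichain. By (1), the nodes that do not overflow contribute at most $\kappa n$ to $\sum_g\alpha_gB_g$.

*Step 4: nodes that overflow.* At a topmost overflowing node, $B_g\le d\sum_v\lambda_g(v)=dn\mu_g$. Below such a node, $B_g=0$. By Step 1, these nodes contribute at most $dn2^{-j}\le\kappa n$. This proves (b). ∎

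## B Signalling games

### Proof of Lemma 8

*The case $h=1$.* Put $\eta=\varepsilon/16$ and $p=\eta/d$. The assumption on $d$ says that $7/\sqrt d\le\eta$.

Choose a flow $\lambda(v)$ for each $R_v$ and a flow $\lambda(e)$ for each $R_e$. Apply Lemma 5 to $G$ and the flows $\lambda(v)$, with $\delta=1/\sqrt d$, $\kappa=3\sqrt d$ and $j=\lceil\log d\rceil$. The resulting $t$ depends only on $d$. Put $c=\eta^3/t$.

Let $O_g=\{(v,e)\in X:v\in U_g\}$. If $(v,e)\notin O_g$, then $\rho_g(v,e)\le\lambda_g(v)\le t\mu_g$. So Lemma 4 applies.

To bound $W$, recall that $\rho_g(v,e)\le\min\{\lambda_g(v),\lambda_g(e)\}$. Fix an edge $e$ and a node $g$ at which some endpoint of $e$ enters $U_g$. We bound the sum of $\rho_g(v,e)$ over the entering endpoints $v$.

- If one endpoint enters and the other stays outside $U_g$, the sum is at most $\lambda_g(e)$.
- If $v$ enters and the other endpoint is already in $U_{g^-}$, it is at most $\lambda_g(v)$.
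- If both endpoints enter, it is at most $\lambda_g(e)+\min_{v\in e}\lambda_g(v)$.

The term $\lambda_g(e)$ appears only at the topmost nodes where $U_g$ meets $e$. These form an antichain, so by (1) such terms contribute at most $1$ per edge to $W$. The other terms at $g$ add up, over all edges, to $B_g$. Hence
$$W\le dn/2+6\sqrt d\,n.$$
By subadditivity, $F(\mathbf 1_X)\le\sum_vF(\mathbf 1_{R_v})\le n$. Therefore $W+F(\mathbf 1_X)\le dn(1/2+\eta)$.

Since $\ln S\le cn$, Lemma 4 gives, for the random set $M$,
$$\mathbb E\,F(\mathbf 1_M)\le\eta n\big((1+\eta)(\tfrac12+\eta)+\eta\big)\le\eta n\big(\tfrac12+3\eta\big).$$

Let $M^\circ$ consist of the elements of $M$ that conflict with no other element of $M$. This set is compatible. Each of the $dn$ elements of $X$ conflicts with exactly $d$ others, so
$$\mathbb E|M^\circ|\ge dn\,p\,(1-dp)=\eta n(1-\eta).$$
By monotonicity of $F$ and $\varepsilon=16\eta$,
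$$(2-\varepsilon)\,\mathbb E\,F(\mathbf 1_{M^\circ})\le\eta n(1-2\eta)<\mathbb E|M^\circ|.$$
So some outcome $M^\circ$ is the required set.

*The case $h>1$.* We use induction on $h$, with the same $c$. Define a formula over $X^{h-1}$ by
$$F'(w)=\max_{R\in\mathcal R}F(\mathbf 1_R\otimes w).$$
It consists of $|\mathcal R|=n+dn/2\le2dn$ copies of $F$ with new nonnegative input vectors. So it satisfies the assumptions for $h-1$. We obtain a product $M'$ of compatible sets with
$$F'(\mathbf 1_{M'})<\beta,\qquad\text{where }\beta=|M'|/(2-\varepsilon)^{h-1}.$$

Now $F''(w)=F(w\otimes\mathbf 1_{M'})/\beta$ is a formula over $X$ of size at most $2^{cn}$. It satisfies $F''(\mathbf 1_R)\le1$ for all $R\in\mathcal R$. The case $h=1$ gives a compatible set $M_1$ with $(2-\varepsilon)F''(\mathbf 1_{M_1})<|M_1|$. The product $M_1\times M'$ is the required set. ∎

## C Size versus accuracy

### Proof of Lemma 11

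Choose the $k$ partitions independently and uniformly at random, each with $n_0$ labelled blocks. Put $n=kn_0$. Fix $1\le i\le n_0$ and let $\xi=i/(16n_0)$, so that $\xi\le1/16$ and $\xi n=ik/16$.

Fix $i$ elements and a set $U$ of at most $\xi n$ blocks, of which $n_l$ belong to the $l$-th partition. By the inequality of arithmetic and geometric means, the probability that all $i$ elements lie in $E(U)$ is at most
$$\prod_{l=1}^k(n_l/n_0)^i\le\xi^{ik}.$$

There are at most $(3dn_0/i)^i\le(d/\xi)^i$ choices of the elements, and at most $(3/\xi)^{ik/16}$ choices of $U$. Since $3\xi^7\le1$, the probability that this happens for some choice is at most
$$(d/\xi)^i\,\xi^{ik/2}\le\big(2^k\cdot16^{1-k/2}\big)^i\le4^{-i}.$$
These bounds sum to less than $1$. So there are partitions in which, for all $1\le i\le n_0$, any $i$ elements together lie in more than $ik/16$ blocks.

Now let $|U|\le n/16$. The case $i=n_0$ shows that $|E(U)|<n_0$. If $E(U)$ is nonempty, the case $i=|E(U)|$ then gives $|E(U)|\le16|U|/k$. ∎

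### Proof of Theorem 10

*Upper bound.* A list $\Sigma$ of pure strategies defines a structure with one player node and one leaf for each $\sigma\in\Sigma$. With $(Au)_\sigma=\langle\chi_\sigma,u\rangle$, condition (S1) holds. If $r\le2$, list one strategy for each of the at most $2^N$ vectors $\chi_\sigma$.

Let $r>2$. Start with all leaves unmarked. While some strategy reaches more than $2N/r$ unmarked leaves, add it to $\Sigma$ and mark those leaves. This adds at most $r/2$ strategies.

Next let $K=\lceil4N/r^2\rceil$, so that $K\le N$ and $K\le5N/r^2$. For every compatible set of at most $K$ leaves, add a strategy that reaches it. Then
$$|\Sigma|\le r/2+(3N/K)^K\le r/2+r^{2K},$$
which is within the claimed bound.

To check (S2), let $u\ge0$, and let $\beta$ be the best payoff of a strategy in $\Sigma$. The marked leaves have total weight at most $r\beta/2$. Any strategy reaches at most $2N/r\le Kr/2$ unmarked leaves. The $K$ heaviest of these, or all of them if there are fewer, form a compatible set. This set weighs at most $\beta$ and carries at least a $2/r$ fraction of their weight. So the unmarked leaves also contribute at most $r\beta/2$, and $\operatorname{val}_{\mathcal T}(u)\le r\beta$.

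*Lower bound.* Let $k$ be the least integer with $d=2^k\ge520r$. Then $d<1040r$ and $k=O(\log(2r))$. Put
$$n_0=\Big\lfloor\frac N{d(k^2+1)}\Big\rfloor,\qquad m=dn_0.$$
Since $r\le\sqrt N$, for large $N$ we have $n_0\ge1$, and hence $m\ge N/(2k^2+2)$. Take the partitions of Lemma 11 on a set $X$ with $m$ elements.

We build the structure as follows. In each block, give the $d$ elements distinct names in $\{0,1\}^k$. Give the block $k$ information sets of its own, one for each bit, with two actions each.

Chance picks $x\in X$. The player then moves, in a fixed order, at the $k^2$ information sets of the blocks containing $x$. The play stops as soon as her action differs from the corresponding bit of the name of $x$ in that block. If this never happens, the play ends in a leaf that we identify with $x$.

The structure has $m(k^2+1)\le N$ leaves, and the player is not absent-minded. Two leaves in $X$ conflict exactly when they share a block.

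Consider an $r$-simplification of size $S$, and let $F$ be the formula over $X$ given by Lemma 3. Every block is a clique, so there is a flow for it. Put $p=1/(2kd)$, and apply Lemma 5 to the hypergraph of Lemma 11 with $\delta=1/16$, $\kappa=32/k$ and $j=2k$. Then $t=128k$.

Let $O_g=E(U_g)\subseteq X$. If $x\notin O_g$, then some block $v$ containing $x$ lies outside $U_g$, so $\rho_g(x)\le\lambda_g(v)\le t\mu_g$. Moreover,
$$W\le\sum_{g\neq\mathrm{root}}\alpha_gB_g\le2\kappa\cdot kn_0=64n_0.$$
One partition covers $X$ by $n_0$ cliques, so $F(\mathbf 1_X)\le n_0$. Lemma 4 with $\eta=1$ now gives
$$\mathbb E\,F(\mathbf 1_M)\le\frac{130\,pm}{d}+128k\ln S\le\frac{pm}{4r}+128k\ln S.$$

On the other hand, each element of $X$ conflicts with fewer than $kd$ others. The elements of $M$ with no conflict inside $M$ form a compatible set, of expected size at least $pm(1-kdp)=pm/2$. By Lemma 3, $\mathbb E\,F(\mathbf 1_M)\ge pm/(2r)$.

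Comparing the two bounds,
$$\ln S\ge\frac{pm}{512\,kr}=\frac m{1024\,k^2dr}=\Omega\Big(\frac N{r^2\log^4(2r)}\Big).\qquad∎$$
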